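\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newenvironment{pf}[1][Proof]{\par\noindent\textsc{#1. }}{\hfill$\Box$\par\medskip}

\begin{document}

\title{When is tit-for-tat unbeatable with many players?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Duersch, Oechssler, and Schipper showed that tit-for-tat is essentially unbeatable in a symmetric two-player game if and only if the game has an exact potential. We extend their theorem to any number of players. Each imitator copies the last action of a non-imitator, and we compare the imitators' expected average payoff with that of the players they copy. A minority of imitators who copy distinct players, or who sample uniformly and independently, is essentially unbeatable exactly when payoffs are a function of one's own action plus a term common to all players. If half of the players imitate and copy distinct players, the class grows by precisely the symmetric pairwise interactions. For one uniformly sampling imitator among $n$ players, the loss per period determines the distance from the first class within a factor $2n-3$, and the order $n$ is optimal. For continuous population games with independent uniform sampling, we characterize when the loss per period vanishes as the number of non-imitators grows, for every limiting share of imitators.

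\medskip
\noindent \textbf{JEL-Classifications: } C72, C73, D43.
\end{abstract}

\section{Introduction}

A tit-for-tat player repeats what his opponent did in the last round. Although this makes him entirely predictable, he is often hard to exploit. Duersch, Oechssler, and Schipper (2014, Theorem 1) identified the symmetric two-player games in which no opponent can accumulate a lead larger than the maximal one-period payoff difference. They are the exact potential games of Monderer and Shapley (1996). The authors left the case of more than two players open.

We study that case. Of $n$ players, $k$ are imitators. The other $m=n-k$, the opponents, know the game and may coordinate. In each period every imitator copies the previous action of some opponent, who may be a fixed partner or a random one. We ask whether the opponents, weighted by how often they are copied, can earn more in expectation than the average imitator.

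Our main result, Theorem~\ref{main}, has two parts. Suppose that $k<m$ and that the imitators either copy distinct opponents or sample uniformly and independently. Then tit-for-tat is essentially unbeatable if and only if payoffs have the form $\pi_i(z)=f(z_i)+G(z)$ with $G$ symmetric. We call such games separable. If $k=m$ and the imitators copy distinct opponents, then symmetric pairwise interactions may be added to these payoffs, and nothing else. In every other game, a fixed periodic sequence of actions gives the opponents a lead that grows linearly. The two-player theorem is the case $k=m=1$.

To see why a potential no longer suffices, let each pair among three players play the game of chicken used by Duersch, Oechssler, and Schipper,
\[
\begin{array}{c|cc}
 & \text{swerve} & \text{straight}\\ \hline
\text{swerve} & 3,3 & 1,4\\
\text{straight} & 4,1 & 0,0
\end{array}
\]
with each player using the same action in both matches. This is an exact potential game. Let one opponent always swerve and the other always go straight, and let the imitator copy either of them with probability $1/2$. He earns $4$ in both events. The opponents average $6$ when he swerves and $3$ when he does not. So he falls behind by $1/2$ per period against players who never change their actions.

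We then ask when the loss is small. For one imitator who samples uniformly, Theorem~\ref{stable} shows that the loss per period $\lambda$ and a distance $d$ from the separable games satisfy $\lambda\le d\le(2n-3)\lambda$, whatever the number of actions. The factor is optimal up to a constant. Since it grows with $n$, new games can appear in the limit. Theorem~\ref{large} identifies them for continuous population games under independent uniform sampling. If the imitators' share tends to zero, the loss per period vanishes if and only if the game has a concave potential. A positive share requires a further inequality. For congestion games whose costs are polynomials of degree at most $p$ with nonnegative coefficients, the largest share that is always safe is $1-(p+1)^{-1/p}$.

The closest earlier result with many players is due to Hilbe, Wu, Traulsen, and Nowak (2014). In two-action social dilemmas they study proportional tit-for-tat, which amounts to copying a uniformly drawn co-player. They show that it earns the co-players' average payoff in the linear public goods game. This is an instance of the easy direction of Theorem~\ref{main}, and our main work lies in the converse. Ueda (2022) shows for two players that tit-for-tat is a zero-determinant strategy exactly in potential games. Ueda (2023) treats finite symmetric $n$-player games for the payoff-dependent rule imitate-if-better. He gives a sufficient condition for it to do as well as every opponent, which is also necessary in nondegenerate games. Ueda (2025) studies imitation of a player in a parallel game, and Nakamura and Ueda (2026) study a periodic prisoner's dilemma. Feldman, Kalai, and Tennenholtz (2010) show that a more elaborate copying rule nearly matches the opponent's average payoff in every finite symmetric two-player game. Finally, Ge, Wang, Li, and Jin (2024) analyze the rule of copying one opponent in symmetric zero-sum games when all opponents use a common mixed action. Like them, we use the fact that players who mix independently and identically earn the same.

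Section~\ref{model} sets up the model, and Section~\ref{classes} defines the relevant classes of games. Section~\ref{results} contains the theorems, their proofs, and examples. Section~\ref{discussion} concludes.

\section{Model}\label{model}

There are $n\ge2$ players with a common action set $X$ and bounded payoff functions $\pi_i:X^n\to\R$. The game is symmetric: $\pi_i(z)=\pi(z_i;z_{-i})$, where $\pi$ does not depend on the order of the entries of $z_{-i}$. No topology on $X$ is needed except in population games.

Players $1,\dots,m$ are the opponents and the remaining $k=n-m$ players are the imitators, with $k,m\ge1$. We write $z=(x,y)$ with $x\in X^m$ and $y\in X^k$. For any list of actions $x$, let $\mu_x$ be its empirical distribution, and let $\bar f(x)$ be the average of a function $f$ over its entries. We write $\mathbf a$ for the list $(a,\dots,a)$.

\begin{defin}[Tit-for-tat]
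A copying scheme is a random map $\sigma:\{1,\dots,k\}\to\{1,\dots,m\}$. Put $x_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(k)})$. The imitators play tit-for-tat if $y^0$ is arbitrary and $y^t=x^{t-1}_{\sigma_t}$ for $t\ge1$, where $\sigma_1,\sigma_2,\dots$ are independent copies of $\sigma$.
\end{defin}

A scheme is \emph{one-to-one} if $\sigma$ is injective with probability one. Its distribution is otherwise arbitrary. This covers fixed distinct partners, and it covers every scheme when $k=1$. Under \emph{independent sampling}, the $\sigma(i)$ are independent and uniform on $\{1,\dots,m\}$.

\begin{defin}[Relative payoff]
Let $w_j=\frac1k\sum_{i=1}^k\Pr(\sigma(i)=j)$. The opponents' relative payoff is
\[
\Delta(x,y)=\sum_{j=1}^m w_j\pi_j(x,y)-\frac1k\sum_{i=m+1}^n\pi_i(x,y).
\]
\end{defin}

Thus a single imitator with a fixed partner is compared with that partner. Under independent sampling, $\Delta$ is the difference between the average payoffs of the two groups.

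A strategy of the opponents specifies $x^t$ as a function of everything that happened before period $t$. They may know $y^0$, but they do not see $\sigma_t$ before choosing $x^t$. Randomization cannot raise the supremum of their expected relative payoff, so we take strategies to be pure.

\begin{defin}[Essentially unbeatable]
Tit-for-tat is essentially unbeatable if
\[
\E\sum_{t=0}^T\Delta(x^t,y^t)\le\sup_{x,y}\Delta(x,y)
\]
for every $T\ge0$, every $y^0$, and every strategy of the opponents. Its loss rate is
\[
\lambda=\lim_{T\to\infty}\frac1T\sup\,\E\sum_{t=0}^T\Delta(x^t,y^t),
\]
where the supremum is over $y^0$ and the opponents' strategies.
\end{defin}

For $n=2$, the first notion is that of Duersch, Oechssler, and Schipper (2014). Lemma~\ref{cycles} below shows that the limit exists and is nonnegative.

\section{Separable games and potentials}\label{classes}

A game is an exact potential game if there is a function $P$ such that, for each $i$, the difference $\pi_i-P$ does not depend on $z_i$. Two subclasses will matter.

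\begin{defin}[Separable and pairwise separable games]
A symmetric game is pairwise separable if
\begin{equation}\label{form}
\pi_i(z)=f(z_i)+\sum_{j\ne i}S(z_i,z_j)+G(z)
\end{equation}
for some $f:X\to\R$ and symmetric functions $S:X^2\to\R$ and $G:X^n\to\R$. It is separable if one can take $S=0$.
\end{defin}

\begin{rem}\label{two}
A game of the form (\ref{form}) has the exact potential $\sum_if(z_i)+\sum_{i<j}S(z_i,z_j)+G(z)$. For $n=2$, the separable, the pairwise separable, and the symmetric exact potential games coincide.
\end{rem}

For the second statement, note that with two players $S$ can be absorbed into $G$. Both definitions then say that $\pi(a;b)-\pi(b;a)=f(a)-f(b)$ for some $f$. This is equivalent to the existence of an exact potential (Duersch, Oechssler, and Schipper, 2014, Remark 1).

For large populations we use potentials in the sense of population games (see Sandholm, 2001). Let $X$ be a compact metric space, and let $\mathcal P$ be the set of its Borel probability measures with the weak topology. A \emph{population game} is a continuous function $F:X\times\mathcal P\to\R$. Its $n$-player version has payoffs $\pi_i(z)=F(z_i,\mu_z)$. We write $\langle\mu,F(\eta)\rangle=\int F(a,\eta)\,d\mu(a)$.

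\begin{defin}[Potential of a population game]
A function $\Phi:\mathcal P\to\R$ is a potential of $F$ if, for all $\mu,\nu\in\mathcal P$,
\begin{equation}\label{line}
\Phi(\mu)-\Phi(\nu)=\int_0^1\langle\mu-\nu,F(\nu+s(\mu-\nu))\rangle\,ds.
\end{equation}
\end{defin}

\section{Results}\label{results}

\begin{theo}\label{main}
Consider a symmetric game with bounded payoffs, $k$ imitators, and $m$ opponents.
\begin{enumerate}
\item[(a)] Let $k<m$, and let the scheme be one-to-one or independent sampling. Tit-for-tat is essentially unbeatable if and only if the game is separable.
\item[(b)] Let $k=m$, and let the scheme be one-to-one. Tit-for-tat is essentially unbeatable if and only if the game is pairwise separable.
\end{enumerate}
In both cases, if tit-for-tat is not essentially unbeatable, then $\lambda>0$, and some fixed periodic sequence of actions gives the opponents a linearly growing expected lead.
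\end{theo}

The proof uses three lemmas. Let
\[
c(x,x')=\E\,\Delta(x',x_\sigma)
\]
be the expected relative payoff of playing $x'$ after $x$. A \emph{cycle} is a sequence $x^0,\dots,x^T=x^0$ with $T\ge1$, and its \emph{mean} is $\frac1T\sum_{t=1}^Tc(x^{t-1},x^t)$. The first lemma is the standard longest-path construction, as in Rockafellar (1966).

\begin{lem}\label{cycles}
For every scheme, $\lambda$ is the supremum of the cycle means, and $\lambda\ge0$. There is a bounded $V:X^m\to\R$ such that
\begin{equation}\label{sub}
c(x,x')\le\lambda+V(x)-V(x')\quad\text{for all }x,x'.
\end{equation}
\end{lem}

\begin{pf}
Let $\lambda^*$ be the supremum of the cycle means. It is nonnegative because $c(\mathbf a,\mathbf a)=0$. Let $V(x)$ be the supremum of $\sum_{t=1}^T(c(x^{t-1},x^t)-\lambda^*)$ over all $T\ge0$ and all sequences with $x^0=x$. One more step closes any sequence into a cycle, so $0\le V\le\lambda^*+\sup|c|$. Placing $x$ in front of a sequence that starts at $x'$ gives (\ref{sub}) with $\lambda^*$ in place of $\lambda$.

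Since $\sigma_t$ is independent of $(x^{t-1},x^t)$, we have $\E\Delta(x^t,y^t)=\E c(x^{t-1},x^t)$ for $t\ge1$. The expected total is therefore at most $\lambda^*T+O(1)$, uniformly over strategies. Repeating a cycle earns its mean per period in the long run. Hence $\lambda=\lambda^*$.
\end{pf}

The second lemma is the familiar fact that a symmetric function is determined by its sample averages.

\begin{lem}\label{unique}
Let $k\le m$, and let $\sigma$ be either uniform on the injections or independent sampling. If $h:X^k\to\R$ is symmetric and $\E h(x_\sigma)=0$ for all $x\in X^m$, then $h=0$.
\end{lem}

\begin{pf}
For injections, fix $o\in X$ and use induction on the number $r$ of entries of $y$ that differ from $o$. Extend $y$ to $x\in X^m$ by copies of $o$. Then $x_\sigma$ is a permutation of $y$ with positive probability, and otherwise it has fewer than $r$ such entries. So $h(y)=0$.

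For independent sampling, restrict attention to finitely many actions $a_0,\dots,a_r$. The function $Q(\mu)=\sum_yh(y)\prod_i\mu(y_i)$ is a homogeneous polynomial of degree $k$ whose coefficients are positive multiples of the values of $h$. On the hyperplane $\sum_j\mu(a_j)=1$, it is a polynomial of degree at most $k$ in the variables $u_j=m\mu(a_j)$, $1\le j\le r$. It vanishes at all nonnegative integer vectors $u$ with $\sum_ju_j\le m$. Thus all its forward differences of order at most $k$ vanish at $u=0$. By Newton's formula, $Q$ vanishes on the hyperplane, and by homogeneity it vanishes identically.
\end{pf}

In the third lemma the opponents imitate each other. This earns them zero in expectation and leads them to a common action.

\begin{lem}\label{drift}
Under independent sampling, let $V$ satisfy (\ref{sub}) and put $f(a)=-V(\mathbf a)$. Then $V(x)+\bar f(x)\ge-2(m-1)\lambda$ for all $x$.
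\end{lem}

\begin{pf}
Start from $x^0=x$. Obtain $x^{t+1}$ by letting each opponent copy the entry of $x^t$ of an independently and uniformly chosen opponent, her parent. This is the Wright--Fisher chain. Let $\tau$ be the first time at which all entries agree. We show below that $\E\tau\le2(m-1)$.

Given $x^t$, all $n$ actions of the next period are independent with distribution $\mu_{x^t}$. By symmetry, $\E[c(x^t,x^{t+1})\mid x^t]=0$. So $V(x^t)-\lambda t$ is a supermartingale by (\ref{sub}). Also, $\bar f(x^t)$ is a martingale. The chain has finitely many states, and optional stopping gives
\[
0=\E[V(x^\tau)+\bar f(x^\tau)]\le V(x)+\bar f(x)+\lambda\E\tau.
\]

Bounds on $\E\tau$ of this kind are classical (see Kingman, 1982, and M\"ohle, 2004), but we include a proof. Let $D_r$ be the number of distinct values among $r$ independent uniform draws from $\{1,\dots,m\}$. We claim that
\begin{equation}\label{coal}
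\E[1/D_r]\ge\frac1r+\frac1{2m}\qquad(r\ge2).
\end{equation}
Let $B_i$ be the number of draws equal to the $i$th one. Then $r-D_r=\sum_i(B_i-1)/B_i$, and $B_i-1$ counts the other draws that agree with draw $i$. If $H$ is the event that the first two draws agree, it follows that
\[
\E[1/D_r]-\frac1r=\frac{r-1}{m}\,\E\Big[\frac1{B_1D_r}\,\Big|\,H\Big].
\]
Put $d_i=\E D_i$ and $d_0=0$. Then $\E[B_1D_r\mid H]=2d_{r-1}+(r-2)d_{r-2}/m$. From $d_{i+1}=d_i+1-d_i/m$ and $d_i+d_{r-2-i}\ge d_{r-2}$ we get
\[
2d_{r-1}=2(r-1)-\frac2m\sum_{i=0}^{r-2}d_i\le2(r-1)-\frac{r-1}{m}d_{r-2}.
\]
Hence $\E[B_1D_r\mid H]\le2(r-1)$, and Jensen's inequality gives (\ref{coal}).

Now trace parents backwards. The number $A_s$ of ancestors $s$ periods earlier is a Markov chain with $A_0=m$ that moves from $r$ to a copy of $D_r$. Opponents with a single ancestor agree, so $\Pr(\tau>t)\le\Pr(A_t\ge2)$. By (\ref{coal}),
\[
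\E\tau\le\sum_{t\ge0}\Pr(A_t\ge2)\le2m\sum_{t\ge0}\E\Big[\frac1{A_{t+1}}-\frac1{A_t}\Big]\le2(m-1).
\]
\end{pf}

\begin{pf}[Proof of Theorem~\ref{main}]
We begin with sufficiency. In a separable game,
\begin{equation}\label{split}
\Delta(x,y)=U(x)-W(y)\quad\text{and}\quad U(x)=\E W(x_\sigma),
\end{equation}
with $W=\bar f$. In case (b), $\sigma$ is a bijection and $w_j=1/k$. The terms of (\ref{form}) that join an opponent to an imitator then cancel, and (\ref{split}) holds with $U=W$ and $W(y)=\bar f(y)+\frac1k\sum_{i\ne j}S(y_i,y_j)$. In either case the sum telescopes:
\[
\E\sum_{t=0}^T\Delta(x^t,y^t)=\E U(x^T)-W(y^0)=\E\Delta(x^T,y^0)\le\sup\Delta.
\]

Essential unbeatability implies $\lambda=0$, and if $\lambda>0$, some cycle has positive mean. It therefore remains to derive the form of the payoffs from $\lambda=0$. We will use the following observation twice.
\begin{quote}
($*$) If $w_j=1/m$ for all $j$ and $\Delta=0$, then all players have the same payoff function, which is symmetric.
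\end{quote}
Indeed, exchanging the actions of opponent $j$ and imitator $i$ changes $\Delta$ by $(\frac1m+\frac1k)(\pi_i-\pi_j)$.

\medskip\noindent\emph{Case 1: one-to-one schemes, $k\le m$.} Let $Y\subseteq X$ be finite, and let $\xi,\xi'$ be uniform on $Y^m$, independent of each other and of $\sigma$. Since $\sigma$ is injective, $(\xi',\xi_\sigma)$ is uniform on $Y^n$. So $\E c(\xi,\xi')=0=\E[V(\xi)-V(\xi')]$. Every pair in $Y^m\times Y^m$ has positive probability, and $Y$ is arbitrary. Hence (\ref{sub}) holds with equality:
\[
\E\Delta(x',x_\sigma)=V(x)-V(x')\quad\text{for all }x,x'.
\]
Average this identity over the permutations of $x$ and, separately, over those of $x'$. The first average makes $\sigma$ uniform on the injections, and the second makes the weights $w_j$ equal. Both replace $V$ by its symmetrization. We may thus assume that $\sigma$ is uniform and $w_j=1/m$.

Fix $x^*$ and put $W(y)=-\Delta(x^*,y)$ and $U(x)=\E W(x_\sigma)=V(x^*)-V(x)$. For each $x'$, Lemma~\ref{unique} applies to $h(y)=\Delta(x',y)-U(x')+W(y)$. This gives (\ref{split}), with $U$ and $W$ symmetric.

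Fix $o\in X$ and suppose first that $k\ge2$. For $a,b\in X$ and a function $H$ of at least two actions, define the mixed difference
\[
\partial H(r)=H(a,b,r)-H(o,b,r)-H(a,o,r)+H(o,o,r),
\]
where $r$ lists the remaining entries. Start from $x=(a,b,r)$ and $y=(o,o,s)$, and exchange the first entries of $x$ and $y$, the second entries, both, or neither. The four resulting profiles are permutations of each other, so an action earns the same payoff in all of them. The effects of the two exchanges on $\Delta$ therefore add up. By (\ref{split}), this says that $\partial U(r)=\partial W(s)$ for all $r\in X^{m-2}$ and $s\in X^{k-2}$. Call the common value $\kappa(a,b)$. It is symmetric in $a$ and $b$.

Now take mixed differences in $U(x)=\E W(x_\sigma)$. An injection contributes $\kappa(a,b)$ if its range contains both $1$ and $2$, and zero otherwise. Hence
\[
\kappa(a,b)=\frac{k(k-1)}{m(m-1)}\,\kappa(a,b).
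\]
So $\kappa=0$ if $k<m$. If $k=1$, we simply put $\kappa=0$.

Let $g(a)=W(a,o,\dots,o)-W(\mathbf o)$. Replace the entries of $\mathbf o$ by those of $y$, one at a time. By the definition of $\kappa$, the $j$th replacement adds $g(y_j)+\sum_{i<j}\kappa(y_i,y_j)$ to $W$. Thus
\[
W(y)=W(\mathbf o)+\sum_jg(y_j)+\sum_{i<j}\kappa(y_i,y_j).
\]
Put $f=kg$ and $S=k\kappa/2$. By the computation in the sufficiency part, the game with payoffs $f(z_i)+\sum_{j\ne i}S(z_i,z_j)$ has the same $\Delta$ as the given game. Applying ($*$) to the difference of the two games gives (\ref{form}), with $S=0$ if $k<m$.

\medskip\noindent\emph{Case 2: independent sampling, $k<m$.} Two imitators may now copy the same opponent, so $(\xi',\xi_\sigma)$ need not be uniform and we argue differently. Take $f$ from Lemma~\ref{drift}. Replace $\pi_i$ by $\pi_i-f(z_i)$ and $V$ by $V+\bar f$. This preserves (\ref{sub}) and does not affect separability. We then have
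\begin{equation}\label{norm}
V\ge0,\qquad V(\mathbf a)=0\text{ for all }a,\qquad c(x,x')\le V(x)-V(x').
\end{equation}

\emph{Claim.} Let $V(x)=V(\tilde x)=0$ and $k\le j\le m$. Let $\xi\in X^m$ have independent entries, $j$ of them drawn from $\mu_{\tilde x}$ and $m-j$ from $\mu_x$. Then $V(\xi)=c(x,\xi)=0$ with probability one.

To prove this, let $n$ players mix independently, $j$ of them according to $\mu_{\tilde x}$ and $n-j$ according to $\mu_x$. Let $\delta$ be the expected payoff of a player in the first group minus that of a player in the second. Both groups have at least $k$ members, so either can contain all the imitators. If the opponents play $\xi$ after $x$, the imitators belong to the second group. Let $\zeta$ have independent entries, $j-k$ drawn from $\mu_{\tilde x}$ and $n-j$ from $\mu_x$. If the opponents play $\zeta$ after $\tilde x$, the imitators belong to the first group. Therefore
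\[
\E c(x,\xi)=\frac jm\,\delta,\qquad\E c(\tilde x,\zeta)=-\frac{n-j}m\,\delta.
\]
Both are nonpositive by (\ref{norm}), so $\delta=0$. Now $c(x,\xi)\le-V(\xi)\le0$ and $\E c(x,\xi)=0$, which proves the claim.

Next we show by induction on $s$ that $V$ vanishes at all profiles with $s$ distinct entries. For $s=1$ this is part of (\ref{norm}). Let $1\le s<m$, let $Y\subseteq X$ have $s$ elements, and let $a\notin Y$. Choose $\tilde x$ whose set of entries is $Y$. Apply the claim with $x=\mathbf a$ and $j=m-1$, which is allowed because $k<m$. With positive probability the set of entries of $\xi$ is exactly $Y\cup\{a\}$. So $V(x^*)=0$ for some $x^*$ with this set of entries. The claim with $x=\tilde x=x^*$ then shows that $V$ vanishes on all of $(Y\cup\{a\})^m$.

Thus $V=0$. For arbitrary $x$ and $x'$, the claim with $\tilde x=x'$ and $j=m$ gives $c(x,x')=0$. Lemma~\ref{unique} yields $\Delta=0$, and ($*$) completes the proof.
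\end{pf}

One might prefer to compare an imitator with each opponent rather than with an average. Theorem~\ref{main} settles this version as well.

\begin{cor}
Let $k=1$ and $n\ge3$, with any scheme. Every opponent's expected total lead over the imitator is bounded above, uniformly over horizons and strategies, if and only if all players have the same payoff function.
\end{cor}

\begin{pf}
Such a bound implies $\lambda=0$, so the game is separable. Some opponent $j$ has $w_j<1$. If she always plays $a$ and the other opponents always play $b$, her expected lead grows by $(1-w_j)(f(a)-f(b))$ per period. Hence $f$ is constant. The converse is clear.
\end{pf}

The restriction on the number of imitators in Theorem~\ref{main} cannot be dropped. Let $X$ be finite with at least three elements, and consider the coordination game
\begin{equation}\label{coord}
\pi_i(z)=\#\{j\ne i:z_j=z_i\}.
\end{equation}
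It is pairwise separable. For $n\ge3$ it is not separable, because $\pi_1-\pi_2$ depends on $z_3$.

\begin{prop}\label{majority}
Under independent sampling with $k\ge m$, the game (\ref{coord}) has $\lambda=0$. If $k>m$, then $\lambda=0$ for all symmetric games sufficiently close to it, and some of these have no exact potential.
\end{prop}

\begin{pf}
Let $\nu=\mu_x$ and $\mu=\mu_{x'}$, viewed as Euclidean vectors. When $x'$ follows $x$, the opponents' expected average payoff is $m|\mu|^2-1+k\,\mu\cdot\nu$. The imitators' is $(k-1)|\nu|^2+m\,\mu\cdot\nu$. Subtracting gives
\begin{equation}\label{ccoord}
c(x,x')=\frac n2\big(|\mu|^2-|\nu|^2\big)-\big(1-|\nu|^2\big)-\frac{k-m}2|\mu-\nu|^2.
\end{equation}
For $k\ge m$, $c$ is at most the first term, which sums to zero around a cycle. For $k>m$ this inequality is strict unless $x=x'=\mathbf a$ for some $a$, and there both sides vanish in every symmetric game. Since $X$ is finite, the inequality survives small perturbations.

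Perturb by a small multiple of the game in which each pair of players plays rock-paper-scissors on three fixed actions. That game has no exact potential, as one sees by fixing the actions of all but two players. Exact potential games form a linear space, so the perturbed game has none either.
\end{pf}

We now turn to games in which the loss is small but positive. For $k=1$ and uniform sampling, define
\[
d=\inf_{f:X\to\R}\ \sup_{x,y}\big[\Delta(x,y)-\bar f(x)+f(y)\big].
\]
This is the largest one-period advantage that remains after the best separable approximation is subtracted. To see that it measures distance from the separable games, write $\pi_i=f(z_i)+G+e_i$, choosing the symmetric function $G$ so that $\sum_ie_i=0$. The expression in brackets equals $-\frac nme_n$. If it is at most $\varepsilon$ everywhere, then $e_i\ge-\varepsilon$ for all $i$ by symmetry, and so $\frac1n\sum_i|e_i(z)|\le2\varepsilon$ at every profile.

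\begin{theo}\label{stable}
In a symmetric $n$-player game with bounded payoffs and one imitator who samples uniformly,
\[
\lambda\le d\le(2n-3)\lambda.
\]
For every $n\ge3$ there is a finite symmetric exact potential game with $\lambda>0$ and $d\ge n\lambda/4$.
\end{theo}

\begin{pf}
If $\Delta(x,y)\le\varepsilon+\bar f(x)-f(y)$ everywhere, then $c(x,x')\le\varepsilon+\bar f(x')-\bar f(x)$. Every cycle mean is then at most $\varepsilon$, which proves $\lambda\le d$.

Conversely, take $V$ and $f$ from Lemmas~\ref{cycles} and~\ref{drift}. After the profile $\mathbf a$ the imitator plays $a$ with certainty, so
\[
\Delta(x,a)=c(\mathbf a,x)\le\lambda-f(a)-V(x)\le(2m-1)\lambda+\bar f(x)-f(a).
\]
Since $m=n-1$, this is the upper bound.

For the last statement, take $n$ actions and the negative of the game (\ref{coord}). By (\ref{ccoord}) with $k=1$ and the signs reversed, every cycle mean is at most $\max_x(1-|\mu_x|^2)=1-1/m$. This is attained by staying at a profile with distinct entries. Thus $\lambda=1-1/m$. Moreover,
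\[
\Delta(x,y)=(m-1)\mu_x(y)-m|\mu_x|^2+1.
\]
Let $r=\lfloor m/2\rfloor$ opponents play $y$, and let the rest play distinct other actions. Then $\Delta=r(m-r)/m\ge(m^2-1)/(4m)=n\lambda/4$. Relabeling the actions does not change this value, while $\bar f(x)-f(y)$ averages to zero over all relabelings. Hence $d\ge n\lambda/4$.
\end{pf}

For $n=2$ the theorem gives $\lambda=d$. With finitely many actions, this equality is known in multiplicative form from the theory of pairwise comparison matrices (Elsner and van den Driessche, 2004). For large $n$, the example shows that the loss can be much smaller than $d$. The next theorem describes the limit.

\begin{theo}\label{large}
Let $F$ be a continuous population game on a compact metric space. Let $\lambda_n$ be the loss rate in its $n$-player version under independent sampling, with $k_n$ imitators and $m_n$ opponents. Suppose that $m_n\to\infty$ and $k_n/n\to\alpha\in[0,1]$. Then $\lambda_n\to0$ if and only if $F$ has a potential $\Phi$ such that
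\begin{equation}\label{balance}
\big\langle\mu-\nu,F((1-\alpha)\mu+\alpha\nu)\big\rangle\le\Phi(\mu)-\Phi(\nu)\quad\text{for all }\mu,\nu\in\mathcal P.
\end{equation}
Otherwise $\liminf_n\lambda_n>0$.
\end{theo}

\begin{pf}
Let $\gamma(\nu,\mu)$ be the left side of (\ref{balance}), and let $c_n$ be the function $c$ of the $n$-player version. We first show that
\begin{equation}\label{unif}
\varepsilon_n:=\sup_{x,x'}|c_n(x,x')-\gamma(\mu_x,\mu_{x'})|\longrightarrow0.
\end{equation}
Put $\nu=\mu_x$, $\mu=\mu_{x'}$, and $\alpha_n=k_n/n$. Let $\hat\nu$ be the empirical distribution of $k_n$ independent draws from $\nu$. With $\hat\eta=(1-\alpha_n)\mu+\alpha_n\hat\nu$ and $\eta=(1-\alpha)\mu+\alpha\nu$, we have
\[
c_n(x,x')=\E\langle\mu-\hat\nu,F(\hat\eta)\rangle,\qquad\gamma(\nu,\mu)=\E\langle\mu-\hat\nu,F(\eta)\rangle.
\]
These differ by at most $2\,\E\max_a|F(a,\hat\eta)-F(a,\eta)|$. Metrize $\mathcal P$ by $\rho(\eta,\eta')=\sum_{l\ge1}2^{-l}|\int g_l\,d(\eta-\eta')|$, where $(g_l)$ is dense in the unit ball of $C(X)$. Each $\int g_l\,d\hat\nu$ has variance at most $1/k_n$, so
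\[
\E\rho(\hat\eta,\eta)\le2|\alpha_n-\alpha|+\alpha_nk_n^{-1/2}\le2|\alpha_n-\alpha|+n^{-1/2}.
\]
Since $F$ is bounded and uniformly continuous, Markov's inequality gives (\ref{unif}).

If (\ref{balance}) holds, the sum of $\gamma$ around any cycle is nonpositive. Then $0\le\lambda_n\le\varepsilon_n$ by Lemma~\ref{cycles}.

Conversely, suppose that $\liminf_n\lambda_n=0$. As $m_n\to\infty$, each element of $\mathcal P$ is a limit of empirical distributions of $m_n$ actions. By (\ref{unif}) and the continuity of $\gamma$, the sum of $\gamma$ around every cycle in $\mathcal P$ is nonpositive. Let $I(\nu,\mu)$ be the integral in (\ref{line}). The sum of $\gamma$ along $N$ equal steps from $\nu$ to $\mu$ is a Riemann sum that converges to $I(\nu,\mu)$. Going around a triangle in small steps therefore gives
\[
I(\eta,\nu)+I(\nu,\mu)+I(\mu,\eta)\le0.
\]
Reversing the direction changes the sign, so equality holds. For any fixed $\eta$, the function $\Phi=I(\eta,\cdot)$ is thus a potential. Finally, move from $\nu$ to $\mu$ in one step and return in small steps. In the limit $\gamma(\nu,\mu)+\Phi(\nu)-\Phi(\mu)\le0$, which is (\ref{balance}).
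\end{pf}

Exchanging $\mu$ and $\nu$ shows that (\ref{balance}) holds for $(F,\alpha)$ if and only if it holds for $(-F,1-\alpha)$. So it suffices to interpret the condition for $\alpha\le1/2$.

\begin{cor}\label{shape}
Let $\Phi$ be a potential of $F$. For $\alpha=0$, (\ref{balance}) holds if and only if $\Phi$ is concave. For $\alpha=1/2$, it holds if and only if $\Phi$ is a polynomial of degree at most two on every segment. If it holds for some $\alpha<1/2$, then $\Phi$ is concave and it holds for all smaller shares.
\end{cor}

\begin{pf}
The restriction $\phi:[0,1]\to\R$ of $\Phi$ to a segment is continuously differentiable. Condition (\ref{balance}) says that, on every segment,
\begin{equation}\label{oned}
(v-u)\,\phi'((1-\alpha)v+\alpha u)\le\phi(v)-\phi(u)\quad\text{for all }u,v.
\end{equation}
Concave functions satisfy this for $\alpha=0$, and quadratics satisfy it for $\alpha=1/2$. For the converse statements, note that convolution with a smooth nonnegative kernel of small support preserves (\ref{oned}) on a slightly smaller interval. Concavity and being of degree at most two pass to limits, so we may assume that $\phi$ is smooth. With $v=u+h$, Taylor's formula gives
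\[
\Big(\alpha-\frac12\Big)\phi''(u)h^2+\Big(\frac16-\frac{(1-\alpha)^2}2\Big)\phi'''(u)h^3+O(h^4)\ge0.
\]
For $\alpha<1/2$ this forces $\phi''\le0$. For $\alpha=1/2$ it forces $\phi'''=0$, since $h$ can have either sign. Finally, if $\phi$ is concave, the left side of (\ref{oned}) is nondecreasing in $\alpha$.
\end{pf}

The two endpoints rest on classical facts. At $\alpha=0$ the cycle condition is the cyclic monotonicity of $-F$, which characterizes subgradients of convex functions (Rockafellar, 1966). At $\alpha=1/2$ we meet the mean value property of quadratic polynomials (Acz\'el, 1985).

The examples below show that applications which behave alike with two players behave differently with more.

\begin{ex}[Public Goods and Minimum Effort]\upshape
Let $\pi_i(z)=G(z)-C(z_i)$, with a bounded symmetric benefit $G$ and a bounded cost $C$. This includes nonlinear public goods games, the volunteer's dilemma, and minimum effort games. These games are separable. Tit-for-tat is essentially unbeatable in all cases covered by Theorem~\ref{main}.
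\end{ex}

\begin{ex}[Cournot Oligopoly with Linear Demand]\upshape
Let $X=[0,1]$, let $C$ be continuous, and let $\pi_i(z)=z_i(b-\frac1n\sum_jz_j)-C(z_i)$. The game is pairwise separable, but for $n\ge3$ it is not separable. Under any one-to-one scheme, a minority of imitators can therefore be beaten without bound, whereas imitators who form exactly half of the market are essentially unbeatable.

The corresponding population game has the concave quadratic potential $bq-q^2/2-\int C\,d\mu$, where $q$ is the mean of $\mu$. Under independent sampling with $m_n\to\infty$, the loss rate vanishes if and only if $\alpha\le1/2$.
\end{ex}

\begin{ex}[Congestion Games]\upshape
Let the actions be subsets of a finite set of resources. Let $\eta_e$ be the share of the population that uses resource $e$, and let $F(a,\eta)=-\sum_{e\in a}\ell_e(\eta_e)$. Suppose that each $\ell_e$ is a polynomial of degree at most $p\ge1$ with nonnegative coefficients. In the setting of Theorem~\ref{large}, the loss rate vanishes in every such game if and only if
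\[
\alpha\le\alpha^*(p):=1-(p+1)^{-1/p}.
\]
For $p=1,2,4$, the threshold is $1/2$, about $0.42$, and about $0.33$.

To see this, use the potential $-\sum_e\int_0^{\eta_e}\ell_e(s)\,ds$. Condition (\ref{balance}) follows if
\[
\int_u^vs^j\,ds\le(v-u)\big((1-\alpha)v+\alpha u\big)^j\qquad(u,v\ge0,\ 1\le j\le p).
\]
For $v<u$ this holds by Jensen's inequality, since $\alpha\le\alpha^*(p)\le1/2$. For $v>u$, let $\theta$ be uniform on $[0,1]$. By Minkowski's inequality,
\[
\|u+(v-u)\theta\|_j\le u+(v-u)\|\theta\|_p\le u+(v-u)(1-\alpha),
\]
and raising this to the power $j$ gives the required bound. For necessity, take two actions that use one resource each, with costs $s^p$ and $0$. Let $\mu$ be concentrated on the first and $\nu$ on the second. Then (\ref{balance}) requires $(1-\alpha)^p\ge1/(p+1)$.
\end{ex}

\section{Discussion}\label{discussion}

With two players, separability, pairwise separability, and the existence of an exact potential are the same property. With more players, the property that protects tit-for-tat depends on how many players imitate. Under the schemes of Theorem~\ref{main}, a minority needs separability, and an evenly divided group needs pairwise separability. In a large population with independent sampling, a vanishing share of imitators has a vanishing loss rate exactly when there is a concave potential.

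Our results concern expected, undiscounted payoffs, and imitators who copy only opponents. For a fixed number of players we have not classified the games when imitators are in the majority, or when $k=m\ge2$ and sampling is independent. Proposition~\ref{majority} shows that for a majority with independent sampling, the games with loss rate zero contain an open set, so they cannot be described by linear identities such as (\ref{form}). The best factor in Theorem~\ref{stable}, which lies between $n/4$ and $2n-3$, also remains to be determined.

\end{document}
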